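# CATE Estimation With Learned Similarity: Optimal Rates Without a Propensity Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Many estimators of the Conditional Average Treatment Effect (CATE) learn a representation of the covariates and let nearby individuals supply each other's missing outcomes. We determine the statistical cost of having to learn this similarity when nothing is assumed about the propensity score beyond overlap. Given $M$ trained models, each with its own representation, we prove an oracle inequality for selecting among them from factual data. We also prove that its remainder is optimal for every $M\le e^n$, up to a factor $n^{o(1)}$. Let $s$ be the dimension of the representations divided by the Hölder exponent of the control outcome. For fixed $M$, the optimal remainder has exponent $1$ for $s\le2$ and $2/s$ for $2\le s\le4$. For $s>4$, it has exact order $n^{-4/(s+4)}$ when the noise variance is constant, and $n^{-8/(3s+4)}$ when it is unrestricted. The first of these orders is attained by a contrastive loss on pairs, and the second by a loss on chains of four individuals. Thus, for $s>2$, choosing between just two representations is polynomially harder than using a known one, yet polynomially easier than estimating the outcome function. As an application, we obtain the minimax exponent for CATE estimation when the relevant covariates are unknown.

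## 1 Introduction

A basic obstacle in Conditional Average Treatment Effect (CATE) estimation is deciding which individuals are comparable. Modern methods make this decision with a learned representation (Johansson et al., 2016; Shalit et al., 2017). Aloui et al. (2025) learn one contrastively, by bringing together individuals with similar outcomes, and then impute counterfactual outcomes from close neighbors. Their guarantees treat the similarity measure as given. They also stress that the fitted models are hard to validate, because counterfactual outcomes are never observed. This leaves a question open: *how well can factual data tell us which learned similarity, and hence which CATE estimate, to trust?*

We answer this question for arbitrary trained models. Each candidate consists of a representation and a CATE estimate. A candidate is good if its estimate is accurate and the control outcome is approximately smooth in its representation. We find the smallest additional error with which one can compete against the best candidate.

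Our key observation is that *a contrastive loss on imputed control outcomes controls the CATE error even when the representation is wrong*. Subtract a candidate's estimated effect from each treated outcome, and compare the resulting values between neighbors. Treatment is random given the covariates, so any error in the estimated effect adds variance to these comparisons. No representation can remove that variance. The argument requires neither propensity weights nor an estimate of the outcome function.

The lower bounds show that, for $s>2$, this second-order evidence is essentially all there is at fine scales. We construct two random models with different treatment effects, in each of which a different representation is correct. With high probability, the expected outcome of every individual, given all the covariates and treatments in the sample, is the same in both. The construction rests on the linear independence of homomorphism counts of trees.

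Section 3 states the optimal rates, and Section 4 gives the procedures that attain them. Section 5 applies them to nonparametric CATE estimation. All proofs are in the appendix.

**Related Works.** The closest minimax result is that of Gao and Han (2020). They allow an arbitrary propensity score and show that matching, with poor matches discarded, is nearly optimal when the covariates to match on are known. Kennedy et al. (2024), Hou and Li (2026), and Liu and Neykov (2026) study smooth propensity scores, again with smoothness measured in known coordinates. Learning what to match on is the aim of prognostic scores (Hansen, 2008) and of learned matching metrics (Parikh et al., 2022). To our knowledge, its minimax cost under an arbitrary propensity score had not been determined.

CATE models are commonly selected by matching (Rolling and Yang, 2014; see also arXiv:2612.07036) or by orthogonal losses (Nie and Wager, 2021; Lan and Syrgkanis, 2024). The guarantees for orthogonal losses involve the errors of nuisance estimates, and in our model the propensity score cannot be estimated uniformly. Our notion of an optimal remainder follows Tsybakov (2003).

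Several of our tools have precedents. Close pairs estimate a constant noise variance at rate $n^{-4/(s+4)}$ (Robins et al., 2008; Shen et al., 2020). Colliding pairs are optimal for selecting the relevant variables of a noiseless Boolean function (Beretta et al., 2025). One of our selectors combines tests between convex sets (Goldenshluger et al., 2015), the tournament of Birgé (2006), and an imbalance bound in the style of Hirshberg and Wager (2021). Our lower bounds use moment matching (Lepski et al., 1999) and adapt a classical independence property of homomorphism counts (Lovász, 2012).

## 2 Theoretical Background

We observe $n\ge2$ independent copies of $(X,T,Y)$. The covariate $X$ has an unknown law on a known space $\mathcal X$, the treatment $T$ is binary, and
$$Y=\mu(X)+T\tau(X)+\varepsilon,\qquad |\mu|\le1,\quad|\tau|\le1 .$$
Under unconfoundedness, $\mu$ is the mean control outcome and $\tau$ is the CATE. We write $\|\cdot\|$ for the norm of $L^2(P_X)$. The loss $\|\hat\tau-\tau\|^2$ is the Precision in Estimating Heterogeneous Effects (PEHE).

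**Assumption 2.1 (Overlap and noise).** For fixed $\eta\in(0,1/3]$ and $\sigma\ge1$, the propensity score $e(x)=\mathbb P(T=1\mid X=x)$ lies in $[\eta,1-\eta]$, and $\mathbb E[\exp(\lambda\varepsilon)\mid X,T]\le \exp(\sigma^2\lambda^2/2)$ for all real $\lambda$.

We say that the noise has *constant variance* if $\operatorname{Var}(\varepsilon\mid X,T)$ is a constant, which may be unknown.

**Definition 2.2 (Regular representation).** A map $\varphi:\mathcal X\to[0,1]^r$ is *regular* if, for a fixed constant $B$,
$$t^r/B\le\mathbb P\big(\|\varphi(X)-\varphi(x)\|_\infty\le t\big)\le Bt^r\qquad\text{for all }x\in\mathcal X,\ 0<t\le1 .$$

This holds, for example, when $\varphi(X)$ has a density bounded above and below on the cube. Fix $\beta\in(0,1]$. Let $\mathcal H$ be the set of $h:[0,1]^r\to[-1,1]$ with $|h(z)-h(z')|\le\|z-z'\|_\infty^\beta$, and put
$$s=r/\beta .$$

**Definition 2.3 (Candidates).** A *candidate* is a pair $(\varphi_j,\tau_j)$ with $\varphi_j$ regular and $|\tau_j|\le1$. Its error is
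$$\operatorname{err}_j=\|\tau_j-\tau\|^2+\inf_{h\in\mathcal H}\|\mu-h\circ\varphi_j\|^2 .$$

**Remark 2.4.** Candidates may come from any training procedure run on separate data, with or without augmentation. A candidate does not have to supply $h$. Nothing is assumed about the joint law of different representations.

Throughout, there are $M$ candidates, $2\le M\le e^n$, and $V=\log M$. Constants $c,C>0$ depend only on the fixed parameters and may change between lines.

## 3 Understanding the Cost of a Learned Similarity

For $L\in\{2,4\}$, define
$$K_L=\Big(\frac{n^L}{V}\Big)^{\frac{s}{(L-1)s+4}},\qquad \psi_L=\frac Vn+\max(n,K_L)^{-2/s}.$$
Explicitly,
$$\psi_2=\frac Vn+\min\Big\{n^{-\frac2s},\Big(\frac V{n^2}\Big)^{\frac2{s+4}}\Big\},\qquad \psi_4=\frac Vn+\min\Big\{n^{-\frac2s},\Big(\frac V{n^4}\Big)^{\frac2{3s+4}}\Big\}.$$

**Theorem 3.1 (Oracle inequality).** Let $L=2$ if the noise is known to have constant variance, and $L=4$ otherwise. There is a selector $\hat\jmath$ such that, under Assumption 2.1,
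$$\mathbb E\|\tau_{\hat\jmath}-\tau\|^2\le C\min_j\operatorname{err}_j+C\psi_L .$$
When $s=2$, a term $C(\log n)^2/n$ is added to the right side.

**Theorem 3.2 (Lower bound).** Let $B$ exceed a constant depending only on $r$. Fix $L\in\{2,4\}$ and $\nu>0$. For all $n$ and $M$, there exist a space $\mathcal X$ and $M$ pairs $(\varphi_j,\tau_j)$ such that every estimator $\hat\tau$ satisfies
$$\sup\,\mathbb E\|\hat\tau-\tau\|^2\ge c_\nu\Big(\frac Vn+\max(n^{1+\nu},K_L)^{-2/s}\Big).$$
The supremum is over laws satisfying Assumption 2.1 for which every $\varphi_j$ is regular and $\min_j\operatorname{err}_j=0$. It may be restricted to standard Gaussian noise when $L=2$, and to outcomes in $\{-1,1\}$ when $L=4$.

**Interpretation.** The two bounds always agree up to $n^{o(1)}$. They agree up to constants when $s<2$, and when $s>4$ and $V\le n^{a}$ for a fixed $a<1-4/s$. The lower bound applies to all estimators, including those that combine candidates. For fixed $M$, the table gives the exponent $a$ in an error of order $n^{-a+o(1)}$.

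| Task | $s\le2$ | $2\le s\le4$ | $s\ge4$ |
|---|---|---|---|
| Estimating $\mu$ (Stone, 1982) | $\frac2{s+2}$ | $\frac2{s+2}$ | $\frac2{s+2}$ |
| Selection with one common representation (Proposition 4.2) | $1$ | $\frac4{s+2}$ | $\frac4{s+2}$ |
| **Selection across representations, constant variance** | $1$ | $\frac2s$ | $\frac4{s+4}$ |
| **Selection across representations, general variance** | $1$ | $\frac2s$ | $\frac8{3s+4}$ |

Three conclusions follow. *(i)* A model can be validated far more accurately than the outcome function can be estimated. *(ii)* For $s>2$, a single bit of uncertainty about the representation changes the exponent. In ordinary regression, that bit costs only order $1/n$. *(iii)* For $s>4$, constant noise variance has a polynomial statistical value.

## 4 Model Selection From Imputed Control Outcomes

### 4.1 Algorithm

**Overview.** Candidate $j$ imputes the control outcome of individual $i$ as
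$$R_i^j=Y_i-T_i\tau_j(X_i).$$
If $K_L\ge n$, we compare these imputations only on the few individuals who have unusually close neighbors. Otherwise we use the whole sample.

**Neighbor identification.** Fix $K\ge n$ and put $t=K^{-1/r}$. Choose a maximal subset of $\varphi_j(\mathcal X)$ with pairwise distances exceeding $t$. Partition $\mathcal X$ into *$j$-cells* according to the nearest chosen point, using the same partition for equal representations. Write $x\sim_jx'$ when $x$ and $x'$ share a $j$-cell.

Each cell lies between the preimages of balls of radii $t/2$ and $t$. Hence it has probability between $c/K$ and $C/K$, and on it every $h\circ\varphi_j$ with $h\in\mathcal H$ oscillates by at most $2K^{-1/s}$.

The next two selectors use the first $N$ observations, where $N\sim\operatorname{Poisson}(n/2)$. If $N>n$, they return $j=1$.

**Pair selector.** For each $j$, average $(R_i^j-R_{i'}^j)^2$ over the $j$-cells that contain exactly two observations $i,i'$. An empty average is $+\infty$. Return the candidate with the smallest average. Pairs are formed without regard to treatment.

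**Chain selector.** If the variance is not constant, the pair selector can favor a representation merely because its pairs are less noisy. We therefore replace each square by a product of two factors with independent noise. For $j\ne k$, consider ordered quadruples of distinct observations, written $1,2,3,4$, with
$$X_1\sim_jX_2\sim_kX_3\sim_jX_4 .$$
Keep those for which no other observation shares a $j$-cell or a $k$-cell with any of the four. With $g=\tau_j-\tau_k$, sum over them to get
$$S_{jk}=\sum\,(R_2^k-R_3^k)\big(R_1^j-R_4^j+T_2g(X_2)-T_3g(X_3)\big).$$
Put $\Gamma_{jk}=S_{jk}-S_{kj}$ and $\Gamma_{kk}=0$. Return a $k$ minimizing $\max_j\Gamma_{jk}$.

**Convex selector.** Each candidate defines a compact convex set
$$\mathcal C_j=\big\{\big(h(\varphi_j(X_i))+T_i\tau_j(X_i)\big)_{i\le n}:h\in\mathcal H\big\}\subset\mathbb R^n .$$
For each pair of candidates, choose closest points $y_{jk}\in\mathcal C_j$ and $y_{kj}\in\mathcal C_k$ without using the outcomes. Let $\rho_{jk}$ be their Euclidean distance. Say that $k$ *beats* $j$ if $(Y_i)_{i\le n}$ is at least as close to $y_{kj}$ as to $y_{jk}$. The score of $j$ is $\max\{\rho_{jk}:k\text{ beats }j\}$, or zero if no candidate beats it. Return a candidate of least score.

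### 4.2 Theoretical Analysis

The conditional mean of $R^j$ is $\mu_j(X,T)=\mu(X)+T(\tau-\tau_j)(X)$. For an independent copy $(X',T')$, define the noiseless contrastive loss
$$D_j=\mathbb E\big[(\mu_j(X,T)-\mu_j(X',T'))^2\mid X\sim_jX'\big].$$

**Lemma 4.1 (The contrastive loss controls PEHE).** For every candidate,
$$c\|\tau_j-\tau\|^2\le D_j\le C(\operatorname{err}_j+K^{-2/s}).$$

**Proposition 4.2 (Pairs).** Let $M_0$ be the number of distinct representations, and let $\Lambda=n^2/K$. If the variance is constant or $M_0=1$, the pair selector satisfies
$$\mathbb E\|\tau_{\hat\jmath}-\tau\|^2\le C\Big(\min_j\operatorname{err}_j+K^{-2/s}+\sqrt{\frac{\log M_0}\Lambda}+\frac V\Lambda\Big).$$

**Proposition 4.3 (Chains).** Let $\Lambda=n^4/K^3$. The chain selector satisfies
$$\mathbb E\|\tau_{\hat\jmath}-\tau\|^2\le C\Big(\min_j\operatorname{err}_j+K^{-2/s}+\sqrt{\frac V\Lambda}+\frac V\Lambda\Big).$$

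**Proposition 4.4 (Convex sets).** The convex selector satisfies
$$\mathbb E\|\tau_{\hat\jmath}-\tau\|^2\le C\Big(\min_j\operatorname{err}_j+n^{-2/s}+\frac Vn\Big),$$
with $(\log n)^2/n$ in place of $n^{-2/s}$ when $s=2$. This bound does not require the representations to be regular.

## 5 CATE Estimation With Unknown Relevant Covariates

The oracle inequality also settles a standard nonparametric problem. Fix $d\ge2r$ and $\gamma\ge\beta$. Suppose that $X$ has an unknown density with values in $[1/2,2]$ on $[0,1]^d$, and that Assumption 2.1 holds with constant variance. For a set $S$ of $r$ coordinates, let
$$\mu(x)=h(x_S),\qquad\tau(x)=g(x_S),$$
where $h\in\mathcal H$ and $g$ lies in the unit Hölder ball of order $\gamma$. Put $p=r/\gamma$.

**Theorem 5.1 (Minimax PEHE).** If $S$ is unknown, the minimax expected PEHE is $n^{-a+o(1)}$, where
$$a=\min\Big\{\frac2{2+p},\ \ \frac4{s+2+p},\ \ \max\Big(\frac2s,\frac4{s+4}\Big)\Big\}.$$
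If $S$ is known, the third term is absent. Consequently, learning $S$ changes the exponent if and only if $p<\min(2,s-2)$.

**Remark 5.2.** The first two terms correspond to the rates that Gao and Han (2020) obtained for $\gamma\le1$. The third is the cost of learning the similarity. For $r=4$, $\beta=1$ and $\gamma=4$, the exponent is $4/7$ with $S$ known and $1/2$ with $S$ unknown. The exponent for estimating the outcome function is $1/3$.

## 6 Conclusion

We determined the optimal cost of selecting a learned similarity for CATE estimation without a propensity model. For $s>4$ and moderately many candidates, contrastive losses on a vanishing fraction of the sample attain it up to constants.

The results have several limits. A factor $n^{o(1)}$ remains open where the term $n^{-2/s}$ is active. We assume $\beta\le1$, and the two contrastive selectors require every candidate representation to be regular. The constants are not optimized, and we have not evaluated the selectors empirically.

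## References

- Aloui, A., Dong, J., Le, C. P., and Tarokh, V. (2025). CATE estimation with potential outcome imputation from local regression. *UAI*. arXiv:2311.03630.
- *Assessing conditional average treatment effect estimates via matching* (2026). arXiv:2612.07036.
- Beretta, L., Harms, N., and Koch, C. (2025). Feature selection and junta testing are statistically equivalent. arXiv:2505.04604.
- Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*
- Gao, Z. and Han, Y. (2020). Minimax optimal nonparametric estimation of heterogeneous treatment effects. *NeurIPS*.
- Goldenshluger, A., Juditsky, A., and Nemirovski, A. (2015). Hypothesis testing by convex optimization. *Electron. J. Stat.*
- Hansen, B. B. (2008). The prognostic analogue of the propensity score. *Biometrika*.
- Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.*
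- Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.
- Johansson, F., Shalit, U., and Sontag, D. (2016). Learning representations for counterfactual inference. *ICML*.
- Kennedy, E. H., Balakrishnan, S., Robins, J. M., and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.*
- Lan, H. and Syrgkanis, V. (2024). Causal Q-aggregation for CATE model selection. *AISTATS*.
- Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.
- Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*.
- Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.
- Lovász, L. (2012). *Large Networks and Graph Limits*. AMS.
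- Nie, X. and Wager, S. (2021). Quasi-oracle estimation of heterogeneous treatment effects. *Biometrika*.
- Parikh, H., Rudin, C., and Volfovsky, A. (2022). MALTS: Matching after learning to stretch. *JMLR*.
- Robins, J., Li, L., Tchetgen Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*.
- Rolling, C. A. and Yang, Y. (2014). Model selection for estimating treatment effects. *J. R. Stat. Soc. B*.
- Shalit, U., Johansson, F., and Sontag, D. (2017). Estimating individual treatment effect: generalization bounds and algorithms. *ICML*.
- Shen, Y., Gao, C., Witten, D., and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.*
- Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*
- Tsybakov, A. B. (2003). Optimal rates of aggregation. *COLT*.

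## A Proofs of the Theoretical Results

We call the collection of all covariates and treatments in the sample the *design*.

### A.1 Proof of Lemma 4.1

Cell probabilities are comparable. Hence, conditionally on $X\sim_jX'$, each of $X$ and $X'$ has density between $c$ and $C$ with respect to $P_X$. Given $X$ and $X'$, the two treatments are independent, so
$$\operatorname{Var}\big(\mu_j(X,T)-\mu_j(X',T')\mid X,X'\big)\ge\eta(1-\eta)(\tau-\tau_j)^2(X).$$
This proves the lower bound. For the upper bound, write $\mu_j=h\circ\varphi_j+(\mu-h\circ\varphi_j)+T(\tau-\tau_j)$. Apply the oscillation bound to the first term and the density bound to the other two. ∎

### A.2 Proof of Propositions 4.2 and 4.3

Since $\Lambda\le n$, we have $\mathbb P(N>n)\le e^{-cn}\le C/\Lambda$. The loss is at most $4$, so we may treat the design as a Poisson process $\mathcal N$ with intensity $(n/2)P_{X,T}$.

Fix candidates $j,k$, possibly equal. Join two points when they share a $j$-cell or a $k$-cell.

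**Lemma A.1.** Let $L\le4$. Let $w$ be a $[0,1]$-valued function of $L$ points that vanishes unless they form a connected graph. Let $S$ be the sum of $w$ over all orderings of all components of $\mathcal N$ with exactly $L$ points. Put $I=(n/2)^L\int w\,dP_{X,T}^{\otimes L}$. Then $\mathbb ES\le CI$, and for every $u>0$,
$$\mathbb P(cI-u\le S\le CI+u)\ge1-2e^{-u}.$$

*Proof.* A new point meets at most two components, so adding it changes $S$ by at most $2\,L!$. For an $L$-tuple $z$, let $A_z$ be the union of its cells. The expected number of points in $A_z$ is at most $Cn/K\le C$. The multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4) gives
$$\mathbb E[Se^{\lambda S}]=(n/2)^L\int w(z)\,\mathbb E\big[\mathbf 1\{\mathcal N(A_z)=0\}\,e^{\lambda S(\mathcal N\cup z)}\big]\,dP_{X,T}^{\otimes L}(z).$$

Let $|\lambda|\le1$, and let $\mathcal N'$ be the restriction of $\mathcal N$ to the complement of $A_z$. It is independent of $\mathcal N(A_z)$. The inner expectation is therefore within constant factors of $\mathbb Ee^{\lambda S(\mathcal N')}$. The same is true of $\mathbb Ee^{\lambda S}$, because $|S-S(\mathcal N')|\le2\,L!\,\mathcal N(A_z)$.

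Thus the derivative of $\log\mathbb Ee^{\lambda S}$ lies in $[cI,CI]$ on $[-1,1]$. This gives $\mathbb ES\le CI$, $\mathbb Ee^S\le e^{CI}$ and $\mathbb Ee^{-S}\le e^{-cI}$. Markov's inequality completes the proof. ∎

*Proof of Proposition 4.2.* We may assume $\Lambda\ge CV$ for a large $C$. Let $N_j$ be the number of pairs of candidate $j$. Let $\Delta$ denote the difference within a pair, and let $A_j$ be the sum of $(\Delta\mu_j)^2$ over these pairs. Lemma A.1 and a union bound give
$$\mathbb EA_j\le C\Lambda D_j,\qquad\mathbb E\max_k(c\Lambda D_k-A_k)_+\le CV. \tag{1}$$
They also show that the event $\mathcal E=\{c\Lambda\le N_k\le C\Lambda\text{ for all }k\}$ fails with probability at most $2Me^{-c\Lambda}\le C/\Lambda$.

Condition on a design in $\mathcal E$. The loss of candidate $j$ equals
$$v_j+\frac{A_j+2\sqrt{A_j}\,Z_j}{N_j},$$
where $v_j$ is the average of $(\Delta\varepsilon)^2$ and $Z_j$ is sub-Gaussian with a constant parameter. Use $2\sqrt{A_j}|Z_j|\le A_j/2+2Z_j^2$ and the minimality of $\hat\jmath$. For every $j$, we obtain
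$$A_{\hat\jmath}\le C\Big(A_j+\max_kZ_k^2+\Lambda\max_{k,l}|v_k-v_l|\Big).$$

We have $\mathbb E\max_kZ_k^2\le CV$. The variable $v_k$ depends on $k$ only through $\varphi_k$, so the last maximum vanishes when $M_0=1$. Under constant variance, all the $v_k$ have the same conditional mean. Bernstein's inequality then bounds the expectation of that maximum by $C\sqrt{\log M_0/\Lambda}$. Now apply (1) and Lemma 4.1. ∎

*Proof of Proposition 4.3.* Write $\mu_{j,i}=\mu_j(X_i,T_i)$. For a quadruple in $S_{jk}$, put
$$a=\mu_{k,2}-\mu_{k,3},\qquad b=(\mu_{j,1}-\mu_{j,2})+(\mu_{j,3}-\mu_{j,4}).$$
Since $\mu_k=\mu_j+Tg$, the summand equals $(a+\varepsilon_2-\varepsilon_3)(a+b+\varepsilon_1-\varepsilon_4)$. Its conditional mean is $a(a+b)$. For every $\theta>0$,
$$\tfrac12a^2-\tfrac12b^2\le a(a+b)\le\big(1+\tfrac1{4\theta}\big)a^2+\theta b^2. \tag{2}$$

Integrating out an endpoint of a chain contributes a factor between $c/K$ and $C/K$. So by Lemma A.1, with probability at least $1-Ce^{-u}$, there are at most $C\Lambda+u$ quadruples and
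$$c\Lambda D_k-Cu\le\sum a^2\le C\Lambda D_k+Cu,\qquad\sum b^2\le C\Lambda D_j+Cu .$$
Given the design, different components make independent sub-exponential contributions to $S_{jk}$, each with at most $24$ summands. By Bernstein's inequality, $S_{jk}$ is within $C(\sqrt{\Lambda u}+u)$ of $\sum a(a+b)$, outside a further event of probability $2e^{-u}$.

Apply the left side of (2) to $S_{jk}$, and the right side with a small constant $\theta$ to $S_{kj}$. Take a union bound over $j,k$ and integrate in $u$. This gives a variable $W\ge0$ with $\mathbb EW\le C(\sqrt{\Lambda V}+V)$ such that
$$\Gamma_{jk}\ge\Lambda(cD_k-CD_j)-W\qquad\text{for all }j,k .$$
By the definition of $\hat\jmath$ and antisymmetry, for every $j$,
$$\Lambda(cD_{\hat\jmath}-CD_j)-W\le\Gamma_{j\hat\jmath}\le\max_l\Gamma_{lj}=\max_l(-\Gamma_{jl})\le C\Lambda D_j+W .$$
Take expectations and apply Lemma 4.1. ∎

### A.3 Proof of Proposition 4.4 and Theorem 3.1

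*Proof of Proposition 4.4.* Write $|\cdot|$ for the Euclidean norm. Fix $j$, and let $\alpha_j$ be the distance from $\mathcal C_j$ to the vector of conditional mean outcomes. Then $\mathbb E\alpha_j^2\le2n\operatorname{err}_j$.

When $\rho_{jk}>0$, put $u_k=(y_{kj}-y_{jk})/\rho_{jk}$. Let $Z=\max_k|\langle\varepsilon,u_k\rangle|$, so that $\mathbb EZ^2\le CV$. Every $y\in\mathcal C_j$ satisfies $\langle y-y_{jk},u_k\rangle\le0$. If $k$ beats $j$, it follows that
$$\rho_{jk}/2\le\langle Y-y_{jk},u_k\rangle\le\alpha_j+Z .$$
So the scores of $j$ and $\hat\jmath$ are both at most $2(\alpha_j+Z)$. If they are different candidates, one beats the other. In all cases,
$$\rho_{j\hat\jmath}\le2(\alpha_j+Z). \tag{3}$$

We next bound $\rho_{jk}$ from below. Condition on the covariates. Put $g_i=(\tau_j-\tau_k)(X_i)$ and $\xi_i=T_i-e(X_i)$, and suppose $g\ne0$. The vector $(\xi_ig_i)_i/|g|$ has norm at most one. Its inner product with $y_{jk}-y_{kj}$ gives
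$$\rho_{jk}\ge\frac1{|g|}\sum_i\xi_iT_ig_i^2-\sum_{l\in\{j,k\}}\frac1{|g|}\sup_{h\in\mathcal H}\Big|\sum_i\xi_ig_i\,h(\varphi_l(X_i))\Big|. \tag{4}$$
The first term has mean at least $\eta(1-\eta)|g|$.

Let $h_q$ take, on each dyadic cube of side $2^{-q}$, the value of $h$ at its center, and set $h_{-1}=0$. Then $h_q-h_{q-1}$ is constant on each of $2^{qr}$ cubes and is bounded by $C2^{-q\beta}$. By Cauchy–Schwarz, its contribution to the expected normalized supremum is at most $C2^{q(r/2-\beta)}$. Stop when $2^{qr}\asymp n$, where the remainder contributes at most $Cn^{1/2-1/s}$. Each normalized supremum therefore has mean at most $Cb_n$. Here $b_n$ equals $1$, $\log n$ or $n^{1/2-1/s}$ according as $s<2$, $s=2$ or $s>2$.

Changing $T_i$ changes the right side of (4) by at most $C|g_i|/|g|$. By the bounded differences inequality, with probability at least $1-e^{-u}$,
$$|g|^2\le C(\rho_{jk}^2+b_n^2+u).$$
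By the multiplicative Chernoff bound, $n\|\tau_j-\tau_k\|^2\le2|g|^2+Cu$ with probability at least $1-e^{-u}$. Take a union bound over $k$, integrate in $u$, and use (3). This yields
$$n\,\mathbb E\|\tau_j-\tau_{\hat\jmath}\|^2\le C(n\operatorname{err}_j+b_n^2+V),$$
and the triangle inequality completes the proof. ∎

*Proof of Theorem 3.1.* If $K_L<n$, apply Proposition 4.4. Otherwise apply Proposition 4.2 or 4.3 with $K=K_L$. This choice gives $\sqrt{V/\Lambda}=K^{-2/s}\le1$. ∎

### A.4 Proof of Theorem 3.2

The main step concerns two representations.

**Proposition A.2.** Fix $L\in\{2,4\}$ and $\nu>0$. There are constants $c_0,C_0>0$ and $\kappa\in(0,1]$ with the following property. Suppose that $n,m$ are positive integers, $K=m^r$, and
$$K\ge C_0n^{1+\nu},\qquad0<\delta\le K^{-1/s},\qquad\delta^4n^L/K^{L-1}\le c_0. \tag{5}$$
Then there are a set $\mathcal Z\subset[0,1]^r$ and two priors on laws with covariate $(z,z')\in\mathcal Z^2$ such that:

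1. The propensity score lies in $[1/3,2/3]$, and $z$ and $z'$ are regular with a constant depending only on $r$.
2. Under prior $0$, $\tau=0$ and $\mu=\delta w(z)$. Under prior $1$, $\tau=\kappa\delta$ and $\mu=\delta w(z')$. In both cases the random function $w$ is bounded by $1$ and is $Cm$-Lipschitz.
3. The two mixture laws of $n$ observations are within total variation distance $1/2$.

For $L=2$, we have $\mathcal Z=[0,1]^r$, the covariate density lies in $[1/2,2]$, and the noise is standard Gaussian. For $L=4$, the outcomes lie in $\{-1,1\}$.

Fix an integer $k\ge\max(3,1/\nu,s)$. Steps 1–4 prove the proposition, and Step 5 deduces the theorem.

**Step 1: prescribing posterior means on trees.** Fix an integer $J\ge1$. A *diagram* $F$ has left vertices, right vertices and edges. An edge $i$ consists of a label $T_i\in\{0,1\}$, an ordered $J$-tuple of distinct left vertices, and an ordered $J$-tuple of distinct right vertices. Every vertex belongs to an edge.

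A *left cluster* is a connected component of the left vertices, where two vertices are joined if they lie in a common tuple. Right clusters are defined in the same way. Each edge joins one left cluster to one right cluster. We call $F$ a *tree* if this multigraph of clusters is a tree.

On a tree, any numbers attached to the edges are the left-minus-right differences of a unique *potential*: a function on the vertices that is constant on clusters and sums to zero. By uniqueness, potentials are preserved by isomorphisms that preserve the edge numbers. Let $\chi_F$ be the potential of the labels $T_i$.

Given weights $\lambda_0,\lambda_1:[q]^{2J}\to(0,\infty)$, color the vertices of $F$ with colors $a_v\in[q]$, with probability proportional to $\prod_i\lambda_{T_i}(a|_i)$. Here $a|_i$ lists the colors on edge $i$. Write $\mathbb E_F$ for expectation under this law.

**Lemma A.3.** There are $q$ and weights with values in $[1,2]$ with the following property. For every isomorphism-invariant function $y(F,v)$ on rooted trees with at most $k$ edges, there is $u:[q]\to\mathbb R$, depending linearly on $y$, such that
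$$\mathbb E_F\,u(a_v)=y(F,v)\qquad\text{for all such }(F,v).$$

*Proof.* Let $(F_b,v_b)$ run over representatives of the finitely many isomorphism classes. Identify $[q]$ with the disjoint union of their vertex sets. Let $H_{bb'}$ be the total weight of the colorings of $F_b$ in which $v_b$ has color $v_{b'}$. If $H$ is invertible, we can solve for a function $u$ supported on the roots. Since $\det H$ is a polynomial in the weights, it suffices to show that it is not the zero polynomial.

Give each labeled tuple that is an edge $i$ of the disjoint union an indeterminate weight $x_i$, and give all other tuples weight zero. By connectedness, $H_{bb'}$ now enumerates root-preserving homomorphisms $F_b\to F_{b'}$.

Consider the monomial $\prod_ix_i$, taken over all edges of the union. A permutation $\varpi$ contributes to its coefficient in $\det H$ only through homomorphisms $F_b\to F_{\varpi(b)}$ that are bijective on edges. These are surjective on vertices. The total numbers of source and target vertices agree, so all of them are isomorphisms. Hence $\varpi$ is the identity, and the coefficient is $\prod_b|\operatorname{Aut}(F_b,v_b)|>0$. ∎

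**Step 2: the design consists of small trees.** In both constructions below, each observation is an edge of a diagram. Its left tuple is determined by $z$ and its right tuple by $z'$. Link two observations on the left if they share a left vertex, and likewise on the right. Under the uniform law on $\mathcal Z$, a new point is linked to a given one with probability at most $C/K$.

Suppose that the covariate density, relative to the uniform law on $\mathcal Z^2$, is bounded by a constant. Under the uniform law, $z$ and $z'$ are independent. Hence a prescribed left forest and right forest on at most $k+1$ observations, with $j$ links in total, are present with probability at most $CK^{-j}$. Taking spanning trees gives
$$\mathbb E\,\#\{\text{components with at least }\ell\text{ edges}\}\le Cn^\ell/K^{\ell-1},\qquad\ell\le k+1. \tag{6}$$

A component with $\ell\le k$ edges that is not a tree has at most $\ell$ clusters. Its left and right spanning forests then contain $2\ell-\#\text{clusters}\ge\ell$ links in total. Call the design *good* if all its components are trees with at most $k$ edges. We obtain
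$$\mathbb P(\text{the design is not good})\le C\big(n^{k+1}/K^k+n/K\big). \tag{7}$$
By (5), this is arbitrarily small for large $C_0$.

**Step 3: Gaussian noise ($L=2$).** Take $J=2^r$. The left and right vertices are two copies of the grid $\{0,1/m,\dots,1\}^r$. The tuple of a point lists the corners of its grid cube in a fixed order.

Given a coloring $a$ of all vertices, let $(z,z',T)$ have density $\lambda_T(a|_{(z,z')})/Z(a)$, where $Z(a)\in[2,4]$ is the normalizer. The covariate density then lies in $[1/2,2]$, and the propensity score lies in $[1/3,2/3]$.

Under both priors, draw $a$ with probability proportional to $Z(a)^n$. This cancels the normalizers in the likelihood. Given the design, the components therefore have independent colorings, with the laws of Step 1.

For real $y$, let $f_y$ be the polynomial of degree at most $k$ determined by
$$\int_{-1}^1x^jf_y(x)\,dx=\frac12\int_{-1}^1(x+y)^j\,dx,\qquad0\le j\le k. \tag{8}$$
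Its coefficients are polynomials in $y$, and $f_0=1/2$. Apply Lemma A.3 coefficientwise to $f_{\kappa\chi_F(v)}-f_0$, and add $f_0$. This gives polynomials $f^{(1)},\dots,f^{(q)}$ with
$$\mathbb E_Ff^{(a_v)}=f_{\kappa\chi_F(v)} . \tag{9}$$
By linearity, each integrates to one and is within $C\kappa$ of $1/2$ on $[-1,1]$. Fix $\kappa$ so small that each is a density bounded below by $1/4$.

We now build a Lipschitz function with these marginal laws. Let $\omega_v(z)$ be the multilinear interpolation weights of the grid. Let $\zeta_v$ be independent uniform variables on $[0,1]$, and set
$$U(z)=2\operatorname{dist}\Big(\sum_v\min\{1,2^r\omega_v(z)\}\,\zeta_v,\ \mathbb Z\Big).$$
At every $z$, at least one coefficient equals $1$, so $U(z)$ is uniform on $[0,1]$. The function $U$ is $Cm$-Lipschitz. Let $G_z$ be the distribution function of the density $\sum_v\omega_v(z)f^{(a_v)}$, and put $w(z)=G_z^{-1}(U(z))$. The lower bound on the densities gives
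$$|w(z)-w(\tilde z)|\le4\big(|U(z)-U(\tilde z)|+\|G_z-G_{\tilde z}\|_\infty\big)\le Cm\|z-\tilde z\|_\infty. \tag{10}$$
Also, $w(z)$ depends only on the variables at the corners of its cube. Use the left grid under prior $0$ and the right grid under prior $1$.

Condition on a good design. Outcomes in different components are independent. Let observation $i$ join clusters with potentials $\chi$ and $\chi'$, so that $\chi=\chi'+T_i$. By (9), $w(z_i)$ has density $f_{\kappa\chi}$ under prior $0$, and $w(z_i')$ has density $f_{\kappa\chi'}$ under prior $1$. By (8), the variable $\mu(X_i)+T_i\tau(X_i)$ has the same first $k$ moments under both priors.

We use the following comparison. Suppose that two random vectors $\vartheta$ in $[-2\delta,2\delta]^\ell$, with $\ell\le k$, have equal mixed moments up to order $j\le k$. After standard Gaussian noise is added, their laws have squared Hellinger distance at most $C\delta^{2j+2}$. Indeed, their densities relative to the Gaussian law are $\mathbb E\exp(\langle\vartheta,y\rangle-|\vartheta|^2/2)$. These are at least $ce^{-C|y|}$, and by Taylor's theorem they differ by at most $C\delta^{j+1}e^{C|y|}$.

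Apply this with $j=k$ to components with one edge, and with $j=1$ to the others. Squared Hellinger distance is subadditive over products. By (6), the total variation distance between the mixtures is at most
$$\mathbb P(\text{not good})+C\big(n\delta^{2k+2}+\delta^4n^2/K\big)^{1/2}.$$
Since $n\delta^{2k+2}\le n/K$, this is at most $1/2$ for suitable $c_0$ and $C_0$.

**Step 4: binary outcomes ($L=4$).** Take $J=1$. Write $a_i$ and $a_i'$ for the left and right colors of edge $i$. Call $(F,A)$ *admissible* if $F$ is a tree with at most $k$ edges, $A$ is a nonempty set of its edges, and either $|A|=1$ or $F$ has at most three edges. For $u,v:[q]\to\mathbb R$, put
$$\Psi_{F,A}(u,v)=\mathbb E_F\Big[\prod_{i\in A}u(a_i)-\prod_{i\in A}\big(v(a_i')+T_i\big)\Big].$$

**Lemma A.4.** There are finitely many pairs $(u_\iota,v_\iota)$ and positive probabilities $\pi_\iota$ such that $\sum_\iota\pi_\iota\Psi_{F,A}(u_\iota,v_\iota)=0$ for all admissible $(F,A)$.

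*Proof.* Take one tree from each isomorphism class. The vector $\Psi(u,v)$ lies in the finite-dimensional space of vectors that are invariant under the automorphisms of these trees. Suppose that $0$ is outside the convex hull of the range of $\Psi$. Then some nonzero invariant vector $y$ satisfies $\langle y,\Psi(u,v)\rangle\ge0$ for all $u,v$.

Let $j$ be the largest size of a set $A$ with $y_{F,A}\ne0$. Scaling $(u,v)$ to infinity shows that the homogeneous part of degree $j$ is nonnegative:
$$\sum_F\sum_{|A|=j}y_{F,A}\,\mathbb E_F\Big[\prod_{i\in A}u(a_i)-\prod_{i\in A}v(a_i')\Big]\ge0 .$$
It vanishes at $u=v=1$, so its derivative vanishes there. With $b_{F,i}=\sum_{A\ni i,\,|A|=j}y_{F,A}$, this means
$$\sum_{F,i}b_{F,i}\,\mathbb E_F[u(a_i)-v(a_i')]=0\qquad\text{for all }u,v .$$
Apply Lemma A.3 to the potentials of the edge numbers $b_{F,i}$, and take both $u$ and $v$ to be the resulting function. Then $\sum_{F,i}b_{F,i}^2=0$.

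If $j=1$, or if $F$ has exactly $j$ edges, this forces $y_{F,A}=0$ whenever $|A|=j$. The only other admissible case is $j=2$ with three edges. There, $y_{12}+y_{13}=y_{12}+y_{23}=y_{13}+y_{23}=0$, and again all coefficients vanish. This contradicts the choice of $j$. ∎

Let $\mathcal Z$ be the union of the $K$ cubes of side $1/(2m)$ placed at the lower corners of the grid cubes. Two copies of this family of cubes form the left and right vertices. Each vertex has a color $a$ and a *species* $\iota$. Relative to the uniform law on $\mathcal Z^2$, give $(z,z',T)$ the density
$$\frac{\lambda_T(a,a')\,\mathbf 1\{\iota=\iota'\}}{\pi_\iota Z},$$
where $(a,\iota)$ and $(a',\iota')$ belong to the cubes of $z$ and $z'$, and $Z$ is the normalizer.

Start from independent uniform colors and independent species with law $\pi$. Tilt this law by $Z^n$ to obtain the common prior. Given the design, the components are again independent. A tree with $\ell$ edges has $\ell+1$ vertices and a single species, which has posterior weight $\pi_\iota^{\ell+1}\pi_\iota^{-\ell}=\pi_\iota$. Its coloring is independent of its species and has the law of Step 1.

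Call a configuration *typical* if each species $\iota$ occupies between $\pi_\iota K/2$ and $2\pi_\iota K$ vertices on each side. Before tilting, $Z\le C$ and $\mathbb EZ\ge2$. By Jensen's inequality and a Chernoff bound, atypical configurations have prior probability at most $C^ne^{-cK}$, which is arbitrarily small for large $C_0$. In a typical configuration, $Z\in[1,8]$ and each cube has marginal probability in $[1/(8K),8/K]$. So property 1 holds, and Step 2 applies.

Let $1/\kappa$ equal one plus the largest absolute value of the functions in Lemma A.4. Let $Y\in\{-1,1\}$ have conditional mean $\kappa\delta u_\iota(a)$ under prior $0$, and $\kappa\delta(v_{\iota'}(a')+T)$ under prior $1$. These means lie in $[-1/2,1/2]$ for large $C_0$. Property 2 holds because the cubes are $1/(2m)$ apart.

On a component with $\ell$ edges and random means $\vartheta_i$, an outcome vector $y$ has probability
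$$2^{-\ell}\sum_A\Big(\prod_{i\in A}y_i\Big)\,\mathbb E\prod_{i\in A}\vartheta_i .$$
By Lemma A.4, the two priors give identical laws on trees with at most three edges. On larger trees in a good design, these probabilities are at least $4^{-k}$ and differ by at most $C\delta^2$. Each such tree contributes at most $C\delta^4$ to the squared Hellinger distance. By (6), the total variation distance is at most
$$\mathbb P(\text{atypical})+\mathbb P(\text{typical and not good})+C(\delta^4n^4/K^3)^{1/2}.$$
Finally, condition both priors on typicality. This adds at most $2\,\mathbb P(\text{atypical})$ to the distance, so suitable $c_0$ and $C_0$ give property 3. Proposition A.2 is proved. ∎

**Step 5: from two candidates to $M$.** Put $\ell=\lfloor(\log_2M)^{1/r}\rfloor$ and $Q=\ell^r$. Then $Q\asymp V$ and $2^Q\le M$. For a large constant $C_1$, let $m$ be the least integer with
$$\bar K:=m^rQ\ge C_1\max(n^{1+\nu},K_L).$$
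Then $\bar K\asymp\max(n^{1+\nu},K_L)$. Put $\delta=c_1\bar K^{-1/s}$ and $n'=\lceil10n/Q\rceil+1$. Since $n'\le Cn/Q$,
$$\frac{\delta^4(n')^L}{m^{r(L-1)}}\le\frac{Cc_1^4\,n^L}{Q\,\bar K^{L-1+4/s}}\le Cc_1^4 .$$
Thus (5) holds for $(n',m,\delta)$ when $C_1$ is large and $c_1$ is small.

Let $\mathcal X=[Q]\times\mathcal Z^2$, with a uniformly distributed block label $b\in[Q]$. Divide $[0,1]^r$ into $Q$ equal cubes with lower corners $o_b$. For $\theta\in\{0,1\}^Q$, define
$$\varphi_\theta(b,z,z')=o_b+\frac{(1-\theta_b)z+\theta_bz'}{2\ell},\qquad\tau_\theta(b,z,z')=\kappa\delta\theta_b .$$
Repeat candidates if necessary to obtain $M$ of them. Draw $\theta$ uniformly, and draw the law within each block $b$ independently from prior $\theta_b$.

Every candidate is regular with a constant depending only on $r$. Below radius $1/(2\ell)$ this follows from property 1, and above it from counting blocks.

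For the true $\theta$, we have $\mu=h\circ\varphi_\theta$, where $h$ is bounded by $\delta$ and is $C\delta m\ell$-Lipschitz on the range of $\varphi_\theta$. Its $\beta$-Hölder constant is at most $C\delta(m\ell)^\beta=Cc_1\le1$. So $h$ extends to a member of $\mathcal H$, and $\operatorname{err}_\theta=0$.

Given an estimator, test $\theta_b$ by evaluating $\hat\tau$ at a fresh covariate from block $b$ and thresholding at $\kappa\delta/2$. The block labels and the data in other blocks are independent of $\theta_b$ and of the law in block $b$. With probability at least $0.9$, the test uses at most $n'$ observations from block $b$. By property 3, it errs with probability at least $0.9/4$. Each error costs at least $(\kappa\delta/2)^2$ in squared loss. Averaging over $b$ gives Bayes risk at least $c\delta^2\asymp\max(n^{1+\nu},K_L)^{-2/s}$.

For the term $V/n$, let $X$ be uniform on $[0,1]^r$, with identity representations, $e=1/2$ and $\mu=0$. Let $\tau_\theta=c\sqrt{Q/n}\,\theta_b$ on cube $b$. For either type of outcome, changing one $\theta_b$ changes the law of the sample by a small constant in Kullback–Leibler divergence. Assouad's lemma gives risk at least $cQ/n$. Taking whichever instance gives the larger bound proves Theorem 3.2. ∎

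### A.5 Proof of Theorem 5.1

**Upper bound.** Every projection on $r$ coordinates is regular. Put
$$\epsilon^2=\max\big(n^{-2/(2+p)},\,n^{-4/(s+2+p)}\big),\qquad K=\max(n,\epsilon^{-s}).$$
By the Kolmogorov–Tikhomirov bound, the Hölder ball has an $\epsilon$-net in the supremum norm with log-cardinality at most $C\epsilon^{-p}$.

For each coordinate set, run the pair selector over this net on the first half of the sample. For the true set, Proposition 4.2 with $M_0=1$ gives risk at most
$$C\big(\epsilon^2+K^{-2/s}+K\epsilon^{-p}/n^2\big)\le C\epsilon^2 .$$
This proves the upper bound when $S$ is known. Otherwise, apply Theorem 3.1 on the second half of the sample to the resulting $\binom dr$ candidates.

**Lower bound for the third term.** Apply Proposition A.2 with $L=2$, $K\asymp\max(n^{1+\nu},n^{2s/(s+4)})$ and $\delta=cK^{-1/s}$. Let $z$ and $z'$ be disjoint sets of $r$ coordinates, and let the other coordinates be independent and uniform. Both priors lie in the model, and their constant effects differ by $\kappa\delta$. Since the density is at least $1/2$, the risk is at least $c\delta^2$. Now let $\nu\downarrow0$.

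**Lower bounds for known $S$.** Taking $\mu=0$, $e=1/2$ and Gaussian noise gives the regression bound $cn^{-2/(2+p)}$ (Stone, 1982).

For the second term, let $X$ be uniform, write $z=x_S$, and use standard Gaussian noise. For small constants $c_1$ and then $c_2$, put
$$\delta=c_2n^{-2/(s+2+p)},\qquad m=\lfloor(c_1/\delta)^{1/\beta}\rfloor,\qquad\ell=\lfloor(c_1/\delta)^{1/\gamma}\rfloor\le m .$$
Let $g_\theta=\kappa\sum_b\theta_bg_b$ and $\tau=\delta g_\theta$. Here $\theta_b\in\{0,1\}$, and the $g_b$ are rescaled copies of a smooth bump of height one on $\ell^r$ disjoint cubes.

Give the vertices of the grid of mesh $1/m$ independent uniform signs $a_v$. Let $e(z)$ be $1/2$ plus one sixth of the average sign at the corners of the cube containing $z$. Define $w$ as in Step 3, now from the density
$$\frac{f_0+f_{-g_\theta(z)}}2+3\cdot2^{r-1}\Big(\sum_v\omega_v(z)a_v\Big)\big(f_{-g_\theta(z)}-f_0\big).$$
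For small $\kappa$, this density is at least $1/4$ and is $Cm$-Lipschitz in $z$. By (10) and the choice of $c_1$, the functions $\mu=\delta w$ and $\tau$ belong to the model.

The law of the design does not depend on $\theta$. Given the design, the components formed by shared corners are independent. For an observation that shares no corner, each corner sign has posterior mean $(2T-1)/(3\cdot2^r)$. So $w(z)$ has density $f_{-Tg_\theta(z)}$, and the first $k$ moments of $w(z)+Tg_\theta(z)$ do not depend on $\theta$. These observations contribute at most $Cn\delta^{2k+2}$ to the squared Hellinger distance, which tends to zero for a large fixed $k$.

On the other components, changing $\theta_b$ while holding $(a,\zeta)$ fixed changes only the means in cube $b$, each by at most $3\delta$. The expected number of observations in cube $b$ that share a corner is at most $Cn^2(m\ell)^{-r}$. By convexity, their expected Kullback–Leibler contribution is at most $C\delta^{s+2+p}n^2$, which is small for small $c_2$. Assouad's lemma gives risk at least $c\delta^2\asymp n^{-4/(s+2+p)}$.

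Finally, comparing the three exponents shows that the third is strictly the smallest exactly when $p<\min(2,s-2)$. ∎
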